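# Controlling Intra-class Variance Makes Every Local Minimum a Near-Optimal Selective Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier abstains on the inputs it is least sure about, usually by thresholding its largest softmax probability. Wu et al. (2024) argued that this rule improves when the intra-class variance of the features is reduced. This work determines what variance control achieves, and how much of it is needed. We consider $k$ classes with arbitrary label noise, and freely optimized features whose dimension $d$ may be far below $k$. At every local minimum of the cross-entropy, the selective risk at any fixed coverage exceeds the Bayes optimum by $O(\|l\|\sqrt{\mathrm{Var}_{\rm intra}}/d)$, where $l$ is the classification layer. This bound is tight. In particular, there are local minima with Bayes-optimal accuracy and constant excess selective risk, however large $d$ is. A variance penalty removes all of them: every local minimum is then within $O(\sqrt{\log k/d})$ of the optimum. No strength of the penalty gives a better rate, and a penalty without hyper-parameters attains it. For normalized features at temperature $\tau$, we obtain matching bounds of order $\tau\log k+1/(\tau d)$.

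## 1. Introduction

When a wrong prediction is costly, a classifier should be able to pass an input on to a human. The best such classifier accepts the inputs whose most likely class has the highest posterior probability (Chow, 1970). In practice the posterior is replaced by the softmax output of a network. The resulting Softmax Response (SR) rule is hard to beat with dedicated selection heads (Feng et al., 2023).

The key question is when training makes SR close to optimal. The usual justification is that the cross-entropy is minimized by the true posterior. But a softmax over $d$-dimensional features cannot represent a general posterior unless $d\ge k-1$, and this fails for ImageNet with 512 features and for typical language models. Training is also non-convex. Wu et al. (2024) directed attention to the feature layer. They stated a generalization bound involving the intra-class variance, and reported lower selective risk from a contrastive loss that reduces this variance. Their work leaves open how far the trained model is from the optimal selective classifier, and whether the variance governs that distance.

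In this work, we answer both questions for the optimization landscape with free features. Intra-class variance creates curvature, and this curvature can stop the model from learning which of its predictions are reliable. We show that it is the only obstruction.

- **Variance bounds the excess risk.** Every local minimum of the cross-entropy has excess selective risk $O(\|l\|\sqrt{\mathrm{Var}_{\rm intra}}/d)$ (Theorem 4.1).
- **Cross-entropy alone can fail.** The bound is attained, up to constant excess risk, by models whose accuracy is Bayes-optimal (Theorem 4.2).
- **Variance control suffices.** With a penalty, every local minimum has excess risk $O(\sqrt{\log k/d})$, for every data distribution (Theorems 5.1 and 5.2). Thus $O(\log k/\varepsilon^2)$ features give excess risk $\varepsilon$.
- **The rate is sharp.** No penalty strength improves it (Theorem 6.1). For normalized features, we determine the dependence on the temperature (Theorems 5.3 and 6.2).

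## 2. Related Work

### 2.1 Selective Classification

El-Yaniv & Wiener (2010) formalized the trade-off between risk and coverage, and Geifman & El-Yaniv (2017) applied SR to deep networks. The bound of Wu et al. (2024) compares a model's expected selective loss with its own empirical margin loss, and its proof perturbs only the classification layer. We do not use that bound. Ours compares the model with the Bayes rule, and relies on both layers being trained.

Błasiok et al. (2024) proved that *global* loss minimizers are multicalibrated for all but a few network sizes. Their potential argument is related to the regularity lemma of Trevisan et al. (2009). Our guarantees hold at every local minimum and in every dimension.

### 2.2 Feature Learning with a Softmax Layer

We use the unconstrained features model (Mixon et al., 2020). For noiseless labels and $d>k$, Zhu et al. (2021) showed that its regularized landscape is benign. Zhao et al. (2024) analyzed global minimizers for noisy labels, assuming $d\ge k$. Alcala et al. (2026) studied optimal configurations for noiseless labels and $d+2\le k\le 2d$.

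The rank restriction for $d<k$ is called the softmax bottleneck (Z. Yang et al., 2018). Godey & Artzi (2026) showed that two dimensions suffice to *represent* the top class and its probability. Zucchet et al. (2026) studied the dimension needed to represent sparse posteriors. These results do not say what a minimum of the loss represents. For fixed, nearly orthogonal class embeddings, excess risk bounds follow from incoherence (Zhang & Scott, 2023), but a trained layer need not be incoherent. To our knowledge, no earlier result controls the selective risk of all local minima for noisy labels and $d\ll k$.

Our upper bounds test the Hessian with a random projection, an idea due to Montanari (2016) and Mei et al. (2017). They bound the optimality gap of a linear objective in a rank-constrained semidefinite program. Here the loss has curvature of its own, and the best $d$-dimensional model may stay far from the Bayes cross-entropy. We therefore bound the posterior error directly.

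## 3. Selective Classification Problem

Let $\mathcal X$ be a finite input space of any size, and let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. Let $\mathcal D$ be any distribution on $\mathcal X\times\mathcal Y$ under which every input and every class has positive probability. Write $p(x)$ for the posterior, $\pi_y$ for the class prior, and $I\le\ln k$ for the mutual information between $x$ and $y$.

A model has features $c(x)\in\mathbb R^d$ and a classification layer $l=(w_y,b_y)_y$. Its output and loss are
$$f_y(x)\propto\exp(w_y\cdot c(x)+b_y),\qquad L_{\rm CE}=-\mathbb E_{\mathcal D}\ln f_y(x).$$
All of $c(x)$, $w_y$ and $b_y$ are trained. A **stable point** of a loss is a point with zero gradient and positive semidefinite Hessian. Every local minimum is stable. With $\bar c_y=\mathbb E[c(x)\mid y]$, define
$$\mathrm{Var}_{\rm intra}=\mathbb E_{\mathcal D}\|c(x)-\bar c_y\|^2,\qquad \|l\|^2=\mathbb E_{\mathcal D}\|w_y\|^2 .$$
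For balanced classes, the first quantity is the variance used by Wu et al. (2024).

A selective classifier is a map $s:\mathcal X\to[0,1]^k$ with $\sum_y s_y(x)\le1$. It predicts $y$ with probability $s_y(x)$ and otherwise abstains. Its coverage and selective risk are
$$\phi(s)=\mathbb E\sum_y s_y(x),\qquad R(s)=1-\frac{\mathbb E\langle p(x),s(x)\rangle}{\phi(s)} .$$
Let $R^*(\phi)$ be the least selective risk at coverage $\phi$, so that $R^*(1)$ is the Bayes error.

The SR rule at coverage $\phi$ accepts the inputs with the largest $\max_y f_y(x)$ and predicts a maximizing class. Ties are broken, possibly at random, using only $f(x)$. For this rule $s$, the **excess selective risk** is
$$\mathcal E_\phi(f)=R(s)-R^*(\phi).$$

## 4. Theoretical Analysis

We first consider training with the cross-entropy alone.

**Theorem 4.1.** *At every stable point of $L_{\rm CE}$, and for all $\phi\in(0,1]$,*
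$$\mathcal E_\phi(f)\le\frac{3\,\|l\|\sqrt{\mathrm{Var}_{\rm intra}}}{\phi\, d}.$$

The bound does not involve the number of classes, and a single model satisfies it at all coverages. To prove it, we embed the error $p-f$ into a random perturbation of both layers. The benefit of this perturbation does not depend on $d$. Its cost is a curvature term, which equals the variance divided by $d$.

The next theorem shows that this cost really can trap the model.

**Theorem 4.2.** *Let $d\ge12$ and $\kappa\ge3\ln(2d)$. There are a distribution with $2d$ classes and a local minimum of $L_{\rm CE}$ with $\|l\|^2=\kappa$ and $\mathrm{Var}_{\rm intra}\le\kappa$, such that $\mathcal E_1(f)=0$ and*
$$\mathcal E_\phi(f)\ge\tfrac1{40}\min\{1,\kappa/d\}\qquad\text{for all }\phi\le\tfrac14 .$$
*Both statements about $\mathcal E$ hold throughout a neighborhood of this minimum.*

Hence Theorem 4.1 is tight up to a constant. The model in Theorem 4.2 makes the best possible prediction on every input, and only its confidence ranking is wrong. This bears on a concern raised by Wu et al. (2024), that gains in selective risk might merely reflect gains in accuracy. Here the accuracy cannot improve, while the selective risk can. All proofs are in Appendix B.

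## 5. Variance-Penalized Method

Theorem 4.1 suggests keeping the variance small. However, a strong penalty also erases the differences between inputs on which a confidence ranking depends. This section balances the two effects.

### 5.1 Pulling Features toward Class Weights

We use the penalty
$$V=\mathbb E_{\mathcal D}\|c(x)-w_y\|^2=\mathrm{Var}_{\rm intra}+\mathbb E_{\mathcal D}\|\bar c_y-w_y\|^2 .$$
It is a center loss (Wen et al., 2016) whose centers are the class weights, as in prototype learning (H.-M. Yang et al., 2018). Let $L_\lambda=L_{\rm CE}+\frac\lambda2V$.

**Theorem 5.1.** *Let $\lambda>0$. At every stable point of $L_\lambda$, and for all $\phi\in(0,1]$,*
$$\mathcal E_\phi(f)\le\frac3\phi\Big(\lambda+\frac{2(1+\lambda)I}{\lambda d}\Big).$$
*For $\lambda=\sqrt{\ln k/d}$, this gives $\mathcal E_\phi(f)\le\frac{15}\phi\sqrt{\ln k/d}$.*

No norm or variance remains in the bound, because stationarity forces $\lambda V\le2I$. On the distribution of Theorem 4.2, every stable point now has excess risk $O(\sqrt{\ln d/d})$ at coverage $1/4$.

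### 5.2 Setting the Pulling Strength Automatically

The best $\lambda$ depends on the distribution. Squaring the penalty lets the model choose it. Let
$$L_{\rm auto}=L_{\rm CE}+\frac{V^2}{4d}.$$

**Theorem 5.2.** *At every stable point of $L_{\rm auto}$, and for all $\phi\in(0,1]$,*
$$\mathcal E_\phi(f)\le\frac{20}{\phi}\sqrt{\frac Id}\qquad\text{and}\qquad \mathcal E_\phi(f)\le\frac{C}{\phi}\Big(\sqrt{\frac{R^*(1)\ln(kd)}{d}}+\frac{\ln(kd)}d\Big),$$
*where $C$ is an absolute constant.*

The effective strength is $\lambda=V/d$. The proof shows that $\lambda^2$ is at most $2/d$ times the mean entropy of $f$. The pull therefore weakens when the model is confident, which gives the faster rate for small Bayes error.

### 5.3 Training with Normalized Features

Contrastive methods restrict the variance by normalization. Let $L^\tau$ be the cross-entropy of the logits $z(x)\cdot w_y/\tau+b_y$, where $z(x)$ and $w_y$ are unit vectors in $\mathbb R^d$. Stability now refers to the gradient and Hessian on the spheres.

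**Theorem 5.3.** *Let $d\ge5$ and $\tau>0$. At every stable point of $L^\tau$, and for all $\phi\in(0,1]$,*
$$\mathcal E_\phi(f)\le\frac1\phi\Big(3\tau I+\frac8{\tau d}\Big).$$

## 6. Worst-case Comparison

We compare the methods through lower bounds rather than experiments.

### 6.1 Sensitivity to the Penalty

**Theorem 6.1.** *There are absolute constants $C,c_0>0$ such that the following holds when $d\ge12$ and $C\ln d\le\ln k\le d/C$. Let $L$ be $L_{\rm auto}$, or $L_\lambda$ for any $\lambda\ge0$. Then some distribution with at most $k$ classes has a local minimum of $L$ with*
$$\mathcal E_\phi(f)\ge c_0\sqrt{\ln k/d}\qquad\text{for all }\phi\le\tfrac12 .$$

### 6.2 Sensitivity to the Temperature

**Theorem 6.2.** *Under the same conditions, let $\tau\le1/(C\ln k)$. Then some distribution with at most $k$ classes has a local minimum of $L^\tau$ with*
$$\mathcal E_\phi(f)\ge c_0\min\Big\{1,\ \tau\ln k+\frac1{\tau d}\Big\}\qquad\text{for all }\phi\le\tfrac14 .$$

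The best worst-case temperature in this range is therefore of order $(d\ln k)^{-1/2}$. The table summarizes the results under the conditions above.

| Loss | Worst $\mathcal E_{1/4}$ over distributions and local minima |
|---|---|
| Cross-entropy alone | $\Theta(1)$ |
| $L_\lambda$ with the best $\lambda$ | $\Theta(\sqrt{\ln k/d})$ |
| $L_{\rm auto}$ | $\Theta(\sqrt{\ln k/d})$ |
| $L^\tau$ | $\Theta(\min\{1,\ \tau\ln k+1/(\tau d)\})$ |

## 7. Conclusion

With free features, intra-class variance is what allows a local minimum of the cross-entropy to rank its predictions badly. Controlling it makes SR nearly Bayes-optimal at every local minimum, with a number of features logarithmic in the number of classes.

The results have limits. They concern the distribution on which the loss is optimized, and do not bound sampling error. We analyze simpler penalties than the CSC loss of Wu et al. (2024), and the constants are not optimized. Finally, Theorem 4.2 concerns local minima. Whether a *global* minimum of the plain cross-entropy can have constant excess risk when $\ln k\ll d$ remains open.

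## Appendix A. Table of Notations

| Sign | Description |
|---|---|
| $\mathcal Q$ | The joint law obtained by drawing $x$ from $\mathcal D$ and $y$ from $f(x)$. |
| $r[M]$ | $\mathbb E_{\mathcal D}M(x,y)-\mathbb E_{\mathcal Q}M(x,y)$. |
| $\Delta$ | The maximum of $r[\langle u_x,a_y\rangle]$ over vectors $u_x,a_y$ of norm at most 1, in any dimension. |
| $T_x$ | The covariance matrix of $w_y$ given $x$, under $\mathcal Q$. |
| $S_y$ | The covariance matrix of $c(x)$ given $y$, under $\mathcal Q$. |
| $\mathrm{Id}$ | The identity matrix. |

## Appendix B. Theorem Proofs

### B.1 Preliminary Lemmas

**Lemma B.1.** *We have $\phi\,\mathcal E_\phi(f)\le\sqrt2\,\mathbb E\|p-f\|$ and $\mathbb E\|p-f\|\le\Delta\le2$.*

*Proof.* Let $s$ be the SR rule and $s^*$ an optimal rule, both of coverage $\phi$. At this coverage, $s$ maximizes $\mathbb E\langle f,s\rangle$. Hence
$$\phi\,\mathcal E_\phi=\mathbb E\langle p,s^*-s\rangle\le\mathbb E\langle p-f,s^*-s\rangle .$$
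Both $s(x)$ and $s^*(x)$ are nonnegative with norm at most 1, so $\|s^*-s\|\le\sqrt2$. For the second claim, take $a_y$ to be the standard basis and $u_x$ a unit vector along $p(x)-f(x)$. The bound $\Delta\le2$ is immediate. ∎

**Lemma B.2.** *Let the logits be $M(x,y)+b_y$, and suppose that $L_{\rm CE}$ is stationary in $b$. Then $\mathcal Q$ and $\mathcal D$ have the same marginals. Moreover, $G:=r[M]$ satisfies $G\le I$ and $G\le\mathbb E\,H(f(x))$, where $H$ is the entropy.*

*Proof.* Stationarity means $\mathbb E f_y(x)=\pi_y$. So $r$ vanishes on functions of $x$ alone and on functions of $y$ alone. Therefore
$$G=r[\ln(f_y/\pi_y)]=I-\mathbb E\,\mathrm{KL}(p\|f)-\mathbb E\,\mathrm{KL}(f\|\pi),$$
and also $G=r[\ln f_y]=\mathbb E H(f)-L_{\rm CE}$. ∎

If the logits change by $tM_1+t^2M_2+O(t^3)$, direct differentiation at $t=0$ gives
$$L_{\rm CE}'=-r[M_1],\qquad L_{\rm CE}''=\mathbb E_x\operatorname{Var}_{y\sim f(x)}(M_1)-2r[M_2].\tag{1}$$

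### B.2 Upper Bounds

Fix $u_x,a_y$ attaining $\Delta$. By adding orthogonal coordinates, we may assume that they are unit vectors. Let $\Gamma$ have $d$ rows and independent $\mathcal N(0,1/d)$ entries. Then
$$\mathbb E(\Gamma u\cdot\Gamma a)=\langle u,a\rangle,\qquad \mathbb E(h\cdot\Gamma u)^2=\|h\|^2\|u\|^2/d .$$
We perturb $c(x)$ by $tB_x$, $w_y$ by $tA_y$, and $b_y$ by $to_y$. This gives
$$M_1=A_y\cdot c(x)+B_x\cdot w_y+o_y,\qquad M_2=A_y\cdot B_x .$$
In each proof we bound $\Delta$ and apply Lemma B.1.

**Proof of Theorem 4.1.** Stationarity in $b_y$ and $w_y$ gives $\mathbb E f_y=\pi_y$ and $\mathbb E[f_yc]=\mathbb E[p_yc]$. Expanding the squares shows that
$$\mathbb E_{\mathcal Q}\|c-\bar c_y\|^2=\mathrm{Var}_{\rm intra},\qquad\mathbb E_{\mathcal Q}\|w_y\|^2=\|l\|^2 .$$
For $\alpha>0$, take $A_y=\alpha\Gamma a_y$, $B_x=\Gamma u_x/\alpha$ and $o_y=-A_y\cdot\bar c_y$. The variance term in (1) is at most
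$$2\,\mathbb E_{\mathcal Q}\big[(A_y\cdot(c-\bar c_y))^2+(B_x\cdot w_y)^2\big].$$
Averaging the inequality $L''_{\rm CE}\ge0$ over $\Gamma$ gives
$$2\Delta\le\frac2d\big(\alpha^2\mathrm{Var}_{\rm intra}+\|l\|^2/\alpha^2\big).$$
The infimum over $\alpha$ yields $\Delta\le2\|l\|\sqrt{\mathrm{Var}_{\rm intra}}/d$. ∎

**Proof of Theorem 5.1.** Let $G=r[c\cdot w]$. Stationarity under the scaling $(c,w)\mapsto(tc,tw)$ gives $\lambda V=2G$. Since the marginals agree,
$$\mathbb E_{\mathcal Q}\|c-w\|^2=V+2G=(1+\lambda)V .$$
Take $A_y=\Gamma a_y$, $B_x=\Gamma u_x$ and $o_y=-A_y\cdot w_y$. Then
$$M_1=(A_y-B_x)\cdot(c(x)-w_y)+B_x\cdot c(x).$$
The last term does not depend on $y$, so it does not affect the variance in (1). Also $V''=2\,\mathbb E_{\mathcal D}\|A_y-B_x\|^2$. We average $L_\lambda''\ge0$ over $\Gamma$ and use $\|a_y-u_x\|\le2$, obtaining
$$2\Delta\le4\lambda+\frac{4(1+\lambda)V}{d}.\tag{2}$$
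Finally, $V=2G/\lambda\le2I/\lambda$ by Lemma B.2. The stated special case follows when $\lambda\le1$, and is trivial otherwise. ∎

**Proof of Theorem 5.2.** Put $\lambda=V/d$. At the given point, $L_{\rm auto}$ and $L_\lambda$ have the same gradient. Hence $\lambda V=2G$, that is, $\lambda^2=2G/d$.

The second derivative of $L_{\rm auto}$ has the additional term $(V')^2/(2d)$. For the perturbation in the previous proof,
$$\mathbb E_\Gamma(V')^2=\frac4d\big\|\mathbb E_{\mathcal D}(c-w_y)(u_x-a_y)^\top\big\|_F^2\le\frac{16V}d=16\lambda .$$
So (2) becomes $\Delta\le4\lambda+2\lambda^2+4\lambda/d$. Together with $\Delta\le2$, this gives $\Delta\le10\lambda$, and therefore
$$\Delta^2\le200\,G/d .$$
The first bound follows from $G\le I$.

For the second bound, let $y^*(x)$ be a Bayes classifier, and put $e_f=\mathbb E[1-f_{y^*(x)}(x)]$. Then $e_f\le R^*(1)+\Delta$. Lemma B.2 and Fano's inequality under $\mathcal Q$ give
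$$G\le e_f\ln(ek/e_f)\le e_f\ln(kd)+1/d .$$
Hence
$$\Delta^2\le\frac{200}{d}\big((R^*(1)+\Delta)\ln(kd)+1/d\big).$$
Solving this quadratic inequality proves the claim. ∎

**Proof of Theorem 5.3.** Let $A_y$ be the projection of $\sqrt d\,\Gamma a_y$ onto $w_y^\perp$, and $B_x$ the projection of $\sqrt d\,\Gamma u_x$ onto $z(x)^\perp$. Move in these directions and renormalize. Then
$$\tau M_1=A\cdot z+B\cdot w,\qquad \tau M_2=A\cdot B-\tfrac12(\|A\|^2+\|B\|^2)\,z\cdot w .$$
Averaging over $\Gamma$, we have
$$\mathbb E\,A\cdot B=\langle u,a\rangle\big(d-2+(z\cdot w)^2\big),\quad \mathbb E\|A\|^2=\mathbb E\|B\|^2=d-1,\quad\mathbb E(\tau M_1)^2\le4 .$$
So (1) gives
$$(d-2)\Delta+r[\langle u,a\rangle(z\cdot w)^2]\le(d-1)\,r[z\cdot w]+2/\tau .$$
The function $\langle u,a\rangle(z\cdot w)^2$ is the inner product of the unit vectors $u\otimes z\otimes z$ and $a\otimes w\otimes w$. The second term is therefore at least $-\Delta$. Lemma B.2 gives $r[z\cdot w]\le\tau I$. For $d\ge5$, we conclude that $\Delta\le2\tau I+5/(\tau d)$. ∎

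### B.3 Hiding Confidence Information

All the lower bounds use one operation. Choose some inputs and some classes to **split**.

- A split input $x$ becomes two inputs $(x,\eta)$, where $\eta=\pm1$ has weight $\nu(\eta)=1/2$.
- A split class $y$ becomes two classes $(y,\sigma)$, where $\sigma=1/2$ has weight $\nu(\sigma)=4/5$ and $\sigma=-2$ has weight $\nu(\sigma)=1/5$.

Both $\eta$ and $\sigma$ have mean 0 and variance 1. For an unsplit input or class, set the corresponding variable to 0, with weight 1. For $0<\varepsilon<1/2$, define
$$\mathcal D^\varepsilon\big((x,\eta),(y,\sigma)\big)=\mathcal D(x,y)\,\nu(\eta)\nu(\sigma)\,(1+\varepsilon\eta\sigma).$$
The **duplicated model** uses $c(x)$, $w_y$ and $b_y+\ln\nu(\sigma)$. It outputs $f_y(x)\nu(\sigma)$, and so ignores $\eta$.

**Lemma B.3.** *Take a local minimum of $L_\lambda$ on $\mathcal D$, where $\lambda\ge0$. Suppose that $T_x\succeq t_1\mathrm{Id}$ for all split inputs, and $S_y\succeq t_2\mathrm{Id}$ for all split classes, where $t_1,t_2>0$. If $\varepsilon^2<t_1t_2$, then the duplicated model is a local minimum of $L_\lambda$ on $\mathcal D^\varepsilon$.*

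*Proof.* Every model on $\mathcal D^\varepsilon$ can be written uniquely as
$$c(x)+\eta B_x,\qquad w_y+\sigma A_y,\qquad b_y+\ln\nu(\sigma)+\sigma o_y ,$$
where $B_x,A_y,o_y$ vanish on unsplit inputs and classes. Let $\vartheta=(c,w,b)$ and $v=(A,B,o)$. At $v=0$, the loss equals the original loss plus a constant. A change in $v$ gives
$$M_1=\sigma(A_y\cdot c+o_y)+\eta B_x\cdot w_y,\qquad M_2=\eta\sigma A_y\cdot B_x .$$
Given $(x,y)$, both $\eta$ and $\sigma$ have mean zero, under the data and under the duplicated model. By (1), the gradient of $L_{\rm CE}$ in $v$ vanishes at $(\vartheta,0)$ for every $\vartheta$.

At the given minimum, the Hessian of $L_{\rm CE}$ in $v$ is the quadratic form
$$\mathbb E\big[A_y^\top S_yA_y+(A_y\cdot\mathbb E_{\mathcal Q}[c\mid y]+o_y)^2\big]+\mathbb E\big[B_x^\top T_xB_x\big]-2\varepsilon\,\mathbb E_{\mathcal D}[A_y\cdot B_x].$$
The marginals of $\mathcal Q$ and $\mathcal D$ agree, so this form is positive definite by Cauchy–Schwarz. By continuity, $L_{\rm CE}(\vartheta,v)\ge L_{\rm CE}(\vartheta,0)$ in a neighborhood. Also
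$$V(\vartheta,v)=V(\vartheta,0)+\mathbb E\|\eta B_x-\sigma A_y\|^2\ge V(\vartheta,0).$$
The claim now follows from local minimality in $\vartheta$. ∎

**Lemma B.4.** *Suppose that every input and class is split, and that $\max_yp_y(x)=p_{\max}$ for all $x$. Then every duplicated model has $\mathcal E_\phi\ge\frac25\varepsilon p_{\max}$ for $\phi\le1/2$.*

*Proof.* A rule that ignores $\eta$ has selective accuracy at most $\frac45p_{\max}$. Accepting only inputs with $\eta=1$ achieves $\frac45p_{\max}(1+\varepsilon/2)$. ∎

**Proof of Theorem 4.2.** Let $e$ be the last basis vector of $\mathbb R^d$. Let $v_1,\dots,v_m$ be the other basis vectors and their negatives, so $m=2(d-1)$. Use classes $0,\dots,m$ and inputs $x_0,\dots,x_m$. The input $x_0$ has probability $1/2$, and the others are equally likely. For $1\le j\le m$, set
$$c(x_0)=\sqrt\kappa\,e,\qquad c(x_j)=\sqrt\kappa\,(v_j\cos\omega+e\sin\omega),$$
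$$w_0=-\sqrt\kappa\,e,\quad b_0=\kappa+\ln2,\qquad w_j=\sqrt\kappa\,v_j,\quad b_j=-\ln m .$$
Then $f_0(x_0)=2/3$. For $j\ge1$, we have $f_0(x_j)=2/(2+F(\omega))$, where
$$F(\omega)=\frac1m\sum_{i=1}^m\exp\big(\kappa(v_1\cdot v_i\cos\omega+\sin\omega-1)\big).$$
Note that $F(0)\le1/m+e^{-\kappa}<1/2$ and $F(\pi/4)\ge e^{(\sqrt2-1)\kappa}/m>1$. Put $\varepsilon=\frac15\min\{1,\kappa/d\}$. By continuity, some $\omega\in[0,\pi/4]$ gives $f_0(x_j)=\frac23(1+\varepsilon/4)$. Define $\mathcal D$ by $p=f$, so that the model is a global minimum of $L_{\rm CE}$.

By symmetry, both $T_{x_0}$ and $S_0$ are diagonal.

- The entries of $T_{x_0}$ are $2\kappa/9$ along $e$ and $\kappa/(3(d-1))$ elsewhere. So $T_{x_0}\succeq\frac\kappa{3d}\mathrm{Id}$.
- Given class 0, the input $x_0$ has probability $\alpha=1/(2+\varepsilon/4)\in[0.48,0.5]$. The entries of $S_0$ are $\alpha(1-\alpha)(1-\sin\omega)^2\kappa\ge\kappa/48$ along $e$, and $(1-\alpha)\kappa\cos^2\omega/(d-1)$ elsewhere. Since $d\ge12$, we get $S_0\succeq\frac\kappa{4d}\mathrm{Id}$.

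Split $x_0$ and class 0. There are now $2d$ classes, and the duplicated model is a local minimum by Lemma B.3. All features and class weights have norm $\sqrt\kappa$, so $\|l\|^2=\kappa$ and $\mathrm{Var}_{\rm intra}\le\kappa$.

On every input, the class $(0,\frac12)$ is the unique maximizer of both $p$ and $f$. Thus $\mathcal E_1=0$. The probabilities of this class are as follows.

| Input | Total mass | Model | Truth |
|---|---|---|---|
| $x_1,\dots,x_m$ | $1/2$ | $\frac8{15}(1+\frac\varepsilon4)$ | $\frac8{15}(1+\frac\varepsilon4)$ |
| $(x_0,\eta)$ | $1/4$ each | $\frac8{15}$ | $\frac8{15}(1+\frac{\varepsilon\eta}2)$ |

For $\phi\le1/4$, SR accepts only inputs in the first row, whereas the optimal rule accepts only $(x_0,1)$. Hence $\mathcal E_\phi=2\varepsilon/15\ge\frac1{40}\min\{1,\kappa/d\}$. The comparisons that determine these decisions are strict, so they persist in a neighborhood. ∎

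### B.4 A Distribution Built from a Random Code

To obtain the factor $\ln k$, we need a minimum that stores order $\ln k$ nats of information, spread evenly over its coordinates. Let $\mathbb G=\mathbb F_2^n$ and $K=2^n$. For a signed measure $q$ on $\mathbb G$ and a character $\chi$, write $\hat q(\chi)=\sum_yq(y)\chi(y)$. Fix $\gamma=10^{-3}$.

**Lemma B.5.** *There is an absolute constant $C_0$ with the following property. Let $N\ge2$, $C_0\ln N\le n\le N/C_0$, $\beta\in[\frac\gamma2,\gamma]\cdot\sqrt{n/N}$, and $\theta\in\{0,1\}$. Then there are distinct nontrivial characters $\chi_1,\dots,\chi_N$, signs $\xi_1,\dots,\xi_N$, and distributions $q\propto\exp(\beta\sum_s\xi_s\chi_s)$ and $p^\circ$ on $\mathbb G$, such that:*

1. *$p^\circ(0)\ge q(0)\ge1/6$;*
2. *$|\hat q(\chi)|\le1/2$ for all $\chi\ne1$, and $\operatorname{Cov}_q(\chi_1,\dots,\chi_N)\succeq\frac12\mathrm{Id}$;*
3. *$\hat p^\circ(\chi_s)-\hat q(\chi_s)=4\beta(\xi_s-\theta\hat q(\chi_s))$ for all $s$, and $|\hat p^\circ(\chi)-\hat q(\chi)|\le\beta$ for all other $\chi$.*

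*Proof.* Put $\delta=K^{-1/10}$. By taking $C_0$ large, we may assume that $n$ is large, that $\beta$ is small, that $N^{40}\le K$, and that $\delta\le\beta^2$.

Choose the $\chi_s$ independently and uniformly. With probability $1-o(1)$, they are distinct and nontrivial. Let $g(y)=(\chi_s(y))_s$. Linearly independent elements $y$ have independent uniform images $g(y)\in\{\pm1\}^N$. For a function $\psi$ on this cube, define the signed measure
$$\psi^\sharp(y)=\psi(g(y))\,\mathbf 1[y\ne0]/K .$$
Norms, Fourier coefficients and convolutions on the cube use the uniform distribution. For $v\in\mathbb R^N$, let $h_v(g)=\prod_s(1+v_sg_s)$.

*Step 1: Fourier coefficients.* Fix $v$ with $|v_s|\le30\beta$, and put $\varrho=(30\beta)^2$. Write $\chi_J=\prod_{s\in J}\chi_s$. We claim that, with probability $1-o(1)$,
$$\Big|\widehat{h_v^\sharp}(\chi_J)-\prod_{s\in J}v_s\Big|\le\delta\qquad\text{for all }|J|\le2,\tag{3}$$
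$$\big|\widehat{h_v^\sharp}(\chi)\big|\le\varrho+\delta\qquad\text{for all }\chi\notin\{1,\chi_1,\dots,\chi_N\}.\tag{4}$$

The choice of $\gamma$ gives $\|h_v\|_4^4\le\exp(7\varrho N)\le K^{1/100}$. The terms of the sum defining $\widehat{h_v^\sharp}(\chi_J)$ are pairwise independent. Chebyshev's inequality and a union bound over at most $(N+1)^2$ sets prove (3).

For (4), we compare the sampled and population spectra, in the spirit of Koltchinskii & Giné (2000). For every function $\psi$,
$$\mathbb E\sum_\chi\Big|\widehat{\psi^\sharp}(\chi)^2-\widehat{(\psi*\psi)^\sharp}(\chi)\Big|^2\le\frac{4\|\psi\|_4^4}K.\tag{5}$$
Indeed, by Parseval's identity, the left side is the average over $y$ of the mean squared difference between
$$\frac1K\sum_{u\notin\{0,y\}}\psi(g(u))\,\psi(g(u)g(y))\qquad\text{and}\qquad(\psi*\psi)(g(y))\,\mathbf 1[y\ne0].$$
For $y\ne0$, the sum consists of $K/2-1$ terms, each counted twice, indexed by the cosets $\{u,u+y\}$. Given $g(y)$, these terms are pairwise independent with mean $(\psi*\psi)(g(y))$. Their unconditional second moment is $\|\psi\|_2^4$. The mean squared difference is therefore at most $3\|\psi\|_2^4/K$. For $y=0$ it is at most $\|\psi\|_4^4$. This proves (5).

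Now put
$$\psi_1=h_v-1-\sum_sv_sg_s,\qquad\psi_2=\psi_1*\psi_1,\qquad\psi_4=\psi_2*\psi_2 .$$
Then $\|\psi_1\|_4\le K^{1/100}$ and $\|\psi_2\|_\infty\le K^{1/50}$. Every Fourier coefficient of $\psi_1$ has absolute value at most $\varrho$. Write $X_j=\widehat{\psi_j^\sharp}(\chi)$ and $\zeta=K^{-0.45}$. By (5) and Markov's inequality, with probability $1-o(1)$, every $\chi$ satisfies
$$X_1^2\le X_2+\zeta,\qquad X_2^2\le X_4+\zeta .$$
Expanding on the cube gives
$$X_j=\sum_{J:\,\chi_J=\chi}\hat\psi_1(J)^j-\psi_j(\mathbf 1)/K .$$
Since $\psi_4(\mathbf 1)\ge0$ and $\psi_2(\mathbf 1)/K\le\zeta$, we get $X_4\le\varrho^2(X_2+\zeta)$. It follows that $X_2\le\varrho^2+\sqrt{2\zeta}$, and then that
$$|X_1|\le\varrho+2\zeta^{1/4}\le\varrho+\delta/2 .$$
For the characters in (4), $\widehat{h_v^\sharp}(\chi)$ differs from $X_1$ by at most $(N+1)/K\le\delta/2$. This proves (4).

*Step 2: the distribution $q$.* Let $\rho=\tanh\beta$ and $\mu=\prod_s(1+\rho\xi_s)/K$. If all signs are negative, then $\mu\le1/K$. If all are positive, then $\mu\ge e^{\beta N/2}/K\ge1$. Changing one sign changes $\mu$ by a factor $e^{2\beta}\le2$. So we can fix signs with $\mu\in[1/4,1/2]$. Define
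$$v_s=2\rho\xi_s+8\beta\big((1+\mu)\xi_s-\theta(\mu+\rho\xi_s)\big).$$
This vector is deterministic, and $|v_s|\le30\beta$. Fix distinct nontrivial characters for which (3) and (4) hold for both $v$ and $\rho\xi$.

With $\mathbf 1_0$ the unit mass at 0, we have
$$q=(\mu\mathbf 1_0+h_{\rho\xi}^\sharp)/Z,\qquad Z=1+\mu+O(\delta).$$
Hence $q(0)\in[1/6,0.35]$, and $|\hat q(\chi)|\le0.35+O(\beta)\le1/2$ for $\chi\ne1$. By (3), the covariance matrix conditional on $y\ne0$ is $(1-\rho^2)\mathrm{Id}$, up to entrywise errors $O(\delta)$. Since $N\delta=o(1)$, it is at least $0.9\,\mathrm{Id}$. The event $y\ne0$ has probability at least $0.65$, so property 2 follows.

*Step 3: the distribution $p^\circ$.* Put $\chi_0=1$, and consider
$$p^\circ=\frac1Z\Big(\mu\mathbf 1_0+\frac12h_v^\sharp+\frac1{2K}\Big(1+\sum_{s=0}^Nm_s\chi_s\Big)\Big).$$
By (3), $\hat q(\chi_s)=(\mu+\rho\xi_s)/(1+\mu)+O(\delta)$ for $s\ge1$. The choice of $v$ then gives
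$$Z(\hat p^\circ-\hat q)(\chi_0)=\tfrac12m_0+O(\delta),$$
$$Z(\hat p^\circ-\hat q)(\chi_s)=4\beta Z(\xi_s-\theta\hat q(\chi_s))+\tfrac12m_s+O(\delta)\qquad(s\ge1).$$
The error terms do not depend on the coefficients $m_s$. Choose $m_s=O(\delta)$ to cancel them exactly. Then $p^\circ$ has total mass 1. It is nonnegative and satisfies $p^\circ(0)\ge q(0)$, because $\sum_s|m_s|\le1$. For all other characters, (4) gives $|\hat p^\circ-\hat q|=O(\beta^2)\le\beta$. ∎

### B.5 Lower Bounds

For a signed measure $W$ on inputs and classes, let $W[\cdot]$ denote integration. Let $\|W\|$ be the least constant such that
$$W[F(x)H(y)]\le\|W\|\sqrt{\mathbb EF^2\,\mathbb EH^2}\qquad\text{for all real }F,H,$$
where the expectations are under the data distribution. For uniform marginals on $\mathbb G$ and $W(x,y)=q(x+y)/K$, this norm equals $\max_\chi|\hat q(\chi)|$. The next lemma is the usual optimality certificate for norm-regularized factorizations (cf. Srebro et al., 2004).

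**Lemma B.6.** *Consider a model for which $\mathcal Q$ and $\mathcal D$ have the same marginals.*

*(a) Let $W=(1+\lambda)\mathcal D-\mathcal Q$. If $\|W\|\le\lambda$ and $W[c\cdot w]=\frac\lambda2(\mathbb E\|c\|^2+\mathbb E\|w\|^2)$, then the model is a global minimum of $L_\lambda$.*

*(b) If the model is normalized and $\|\mathcal D-\mathcal Q\|\le r[z\cdot w]$, then it is a global minimum of $L^\tau$.*

*Proof.* The cross-entropy is convex in the logits, so it lies above its tangent at the given model. By (1), any model $(c',w',b')$ satisfies
$$L_\lambda\ge\text{const}+\tfrac\lambda2(\mathbb E\|c'\|^2+\mathbb E\|w'\|^2)-W[c'\cdot w'],$$
with equality at the given model. Applying the norm bound to each coordinate shows that the non-constant part is nonnegative. It vanishes at the given model, which proves (a). Similarly, $L^\tau\ge\text{const}-r[z'\cdot w']/\tau$, and $r[z'\cdot w']\le\|\mathcal D-\mathcal Q\|$ for unit vectors. This proves (b). ∎

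In both remaining proofs, let $n=\lfloor\log_2k\rfloor-1$, and take $C$ large in terms of $C_0$. After splitting, there are at most $2K\le k$ classes.

**Proof of Theorem 6.1.** Apply Lemma B.5 with $N=d$, $\beta=\gamma\sqrt{n/d}$ and $\theta=1$. Put $\varepsilon=\beta/4$.

*Case $L=L_\lambda$ with $0\le\lambda\le4\beta$.* Let $\mathcal X=\mathcal Y=\mathbb G$, and let $\mathcal D(x,y)=\tilde p(x+y)/K$, where
$$\tilde p=q+\frac{\lambda}{4\beta(1+\lambda)}(p^\circ-q).$$
This is a mixture of $q$ and $p^\circ$, so $\tilde p(0)\ge1/6$. Use the model
$$c(x)=\sqrt\beta\,(\xi_s\chi_s(x))_s,\qquad w_y=\sqrt\beta\,(\chi_s(y))_s,\qquad b=0,$$
for which $f_y(x)=q(x+y)$. The Fourier coefficients of $W=(1+\lambda)\mathcal D-\mathcal Q$ are
$$\frac\lambda{4\beta}(\hat p^\circ-\hat q)+\lambda\hat q .$$
They equal $\lambda\xi_s$ at $\chi_s$ and $\lambda$ at the trivial character. Elsewhere they have absolute value at most $3\lambda/4$. Thus $\|W\|\le\lambda$ and $W[c\cdot w]=\lambda\beta d$. Since $\mathbb E\|c\|^2=\mathbb E\|w\|^2=\beta d$, Lemma B.6(a) shows that the model is a global minimum.

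Up to sign changes of coordinates, $T_x$ and $S_y$ both equal $\beta\operatorname{Cov}_q(\chi_1,\dots,\chi_d)$, which is at least $\frac\beta2\mathrm{Id}$. Split every input and class. By Lemma B.3, the duplicated model is a local minimum. By Lemma B.4, it has $\mathcal E_\phi\ge\beta/60$.

*Case $L=L_\lambda$ with $\lambda>4\beta$.* Start from one input and one class, with $c=w=0$, and split both. For $F=F_0+\eta F_1$ and $H=H_0+\sigma H_1$,
$$W[FH]=\lambda F_0H_0+(1+\lambda)\varepsilon F_1H_1 .$$
Since $(1+\lambda)\varepsilon\le\lambda$, Lemma B.6(a) applies. The duplicated model is a global minimum, and Lemma B.4 gives $\mathcal E_\phi\ge\beta/10$.

*Case $L=L_{\rm auto}$.* In the first case, the penalty $V(\lambda)$ of the constructed model is continuous in $\lambda$ and lies in $[0,4\beta d]$. So some $\lambda\in[0,4\beta]$ satisfies $\lambda=V(\lambda)/d$. Splitting does not change $V(\lambda)$. For every value of $V$,
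$$\frac{V^2}{4d}\ge\frac{V(\lambda)^2}{4d}+\frac\lambda2\,(V-V(\lambda)),$$
with equality at $V=V(\lambda)$. Hence the local minimum of $L_\lambda$ is also a local minimum of $L_{\rm auto}$.

In all three cases, $\beta$ is at least a constant times $\sqrt{\ln k/d}$. ∎

**Proof of Theorem 6.2.** Use the example of Theorem 4.2 with $\kappa=1/\tau\ge3\ln(2d)$. All its features and class weights have norm $\sqrt\kappa$. After rescaling, it is therefore a local minimum of $L^\tau$, and it has
$$\mathcal E_\phi\ge\tfrac1{40}\min\{1,1/(\tau d)\}.$$
Put $N=\lceil1/(\gamma^2\tau^2n)\rceil$. If $N>d$, then $1/(\tau d)>\gamma^2\tau n$, and this example already proves the theorem.

Otherwise, put $\beta=1/(\tau N)$. The assumption $\tau\le1/(C\ln k)$ gives $n\le N/C_0$, and the choice of $N$ gives $\beta\in[\frac\gamma2,\gamma]\cdot\sqrt{n/N}$ and $\beta\ge\gamma^2\tau n/2$. Apply Lemma B.5 with $\theta=0$. Let $\mathcal D(x,y)=p^\circ(x+y)/K$, and use
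$$z(x)=(\xi_s\chi_s(x))_s/\sqrt N,\qquad w_y=(\chi_s(y))_s/\sqrt N,\qquad b=0,$$
padded with zeros to dimension $d$. Then $f_y(x)=q(x+y)$, and property 3 gives $\|\mathcal D-\mathcal Q\|=r[z\cdot w]=4\beta$.

Split every input and class with $\varepsilon=\beta$. On $F=F_0+\eta F_1$ and $H=H_0+\sigma H_1$, the new residual acts as
$$r[F_0H_0]+\varepsilon\,\mathbb E_{\mathcal D}[F_1H_1].$$
By Cauchy–Schwarz, its norm is at most $4\beta$, and its value on $z\cdot w$ is still $4\beta$. By Lemma B.6(b), the duplicated model is a global minimum of $L^\tau$. Lemma B.4 gives
$$\mathcal E_\phi\ge\beta/15\ge\gamma^2\tau n/30 .$$
Taking the worse of the two examples completes the proof. ∎
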